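# Accelerated Neural Optimization Kernel: Polynomial Space from a Convex Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a Neural Optimization Kernel (NOK) network are proximal gradient steps on an implicit objective. We ask whether that objective explains what the network gains from depth, and we show that it does not. In the original architecture with a convex objective, the features at any depth, including infinite depth, can be approximated to relative error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. One further skip connection, Nesterov's momentum, leaves the objective unchanged. With it, networks of polynomial width decide every language in PSPACE with a constant margin. This holds for ReLU and soft-thresholding, and we determine exactly which piecewise linear proximal activations of convex regularizers share the property. The main step is a theorem about convex optimization: the minimizer selected by Nesterov's method on a smooth convex piecewise quadratic function is PSPACE-hard to approximate within a constant.

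## 1 Introduction

One explanation for the value of depth is that layers carry out an optimization algorithm [1]. Lyu and Tsang [2] develop this view for weight-tied residual networks built from tight frames. The activation determines a regularizer, each layer decreases the regularized reconstruction error, and the inner products of the last layer define their Neural Optimization Kernel. For convex regularizers the objective converges at rate $O(1/T)$ in the depth $T$. This suggests that a very deep network of this kind does no more than a convex solver. However, the objective may have many minimizers, and the kernel depends on which one the architecture selects.

Iterated networks are known to be powerful without convexity. Unconstrained recurrent networks simulate Turing machines [3, 4], and symmetric networks with a non-convex energy simulate polynomial space [5]. Among optimization algorithms, PSPACE-hardness is known for the simplex method [6]. Chatziafratis, Roughgarden and Wang [7] prove it for online gradient descent, where the loss changes from step to step.

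For Nesterov's method [8] on one fixed convex function, the closest result is due to Attia and Koren [9]. They show that sensitivity to the starting point can grow exponentially with the number of steps. Instability alone does not make the outcome hard to compute, and we know of no earlier hardness result for this method. On the side of implicit regularization, Vardi and Shamir [10] show that no nontrivial function of the parameters describes the solution selected by gradient flow for a ReLU neuron. They suggest approximate or data-dependent descriptions instead.

The paper makes three contributions.

- We give a fully polynomial approximation scheme for the original NOK at every depth (Theorem 1).
- We prove that the limit of Nesterov's method on a smooth convex function is PSPACE-hard to approximate within a constant. The result covers the standard momentum schedules and every step size up to the standard one (Theorem 2).
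- We realize these instances exactly as NOK networks with momentum (Theorem 3). At constant margin the original architecture stays inside P, while the accelerated one captures all of PSPACE. No efficiently computable regularizer locates the accelerated features, even approximately and with access to the data, unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$.

Several ideas are borrowed. We view acceleration as damped mechanics, following [11]. Evaluating a formula by layered integration, and undoing each partial computation, follows Kawamura [12] and Bennett [13]. Geometrically decreasing weights are used to suppress feedback between gates in [14]. Computing with collisions goes back to [15]. Theorem 1 rests on Kobayashi's resolvent estimate [16]. Proofs are in the appendices.

## 2 Neural Optimization Kernel with Momentum

Throughout, the **activation** $h$ is fixed, continuous and piecewise linear. It has finitely many pieces, rational breakpoints, rational slopes in $[0,1]$, and $h(0)=0$. Such an $h$ is the proximal operator of a convex function $\phi$. Examples are ReLU, leaky ReLU, soft-thresholding and clipping. We write $s_+=\max(s,0)$.

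Let $D\in\mathbb Q^{d\times N}$ satisfy $DD^\top=I_d$, and let $x\in\mathbb Q^d$. Up to normalization, the finite-width objective of [2] is
$$Q(y)=\tfrac12\|x-Dy\|^2+\sum_i\phi(y_i).$$
Put $\Pi=I-D^\top D$ and $y_0=y_{-1}=0$. The layers are
$$y_{t+1}=h(D^\top x+\Pi\bar y_t),\qquad \bar y_t=y_t+\beta_t(y_t-y_{t-1}),\tag{1}$$
and the kernel is $k_T(x,x')=\langle y_T(x),y_T(x')\rangle$. A bar always denotes the extrapolation in (1).

The **plain** network of [2] has $\beta_t=0$. The **accelerated** network has $\beta_0=0$ and $\beta_t=(\theta_t-1)/\theta_{t+1}$ for $t\ge1$, where, for a fixed integer $a\ge2$,
$$\theta_1=1,\qquad \theta_t\le\theta_{t+1},\qquad \theta_{t+1}^2-\theta_{t+1}\le\theta_t^2,\qquad \theta_t\ge t/a .\tag{2}$$
This includes the schedule of Nesterov and of FISTA [8, 17], and the schedules $\theta_t=(t+r-1)/r$ with $r\ge2$ [18]. The accelerated network minimizes the same $Q$, at rate $O(1/T^2)$.

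**Proposition 1.** *Let $\Psi(s)=\int_0^s(r-h(r))\,dr$ and $f(z)=\sum_i\Psi\big((D^\top x+\Pi z)_i\big)$. Then $f$ is nonnegative and convex, $\nabla f$ is $1$-Lipschitz, and $z_t=\Pi y_t$ satisfies $z_{t+1}=\bar z_t-\nabla f(\bar z_t)$.*

## 3 Approximation of the Plain Network

Let $L$ be the bit length of $(D,x)$.

**Theorem 1 (Approximation at Any Depth).** *For the plain network, a vector within $\varepsilon\|y_T\|$ of $y_T$ can be computed in time $\mathrm{poly}(L,\log T,1/\varepsilon)$. The limit $y_\infty$ exists, and a vector within $\varepsilon\|y_\infty\|$ of it can be computed in time $\mathrm{poly}(L,1/\varepsilon)$.*

**Remark:** No condition number enters the bound. The proof replaces $T$ layers by $O(\varepsilon^{-2}\log^3T)$ strongly convex problems. It also applies to gradient descent on the functions of the next section.

## 4 Accelerated Convex Optimization

A **formula** is an expression
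$$\Phi(\sigma)=\exists q_1\forall q_2\cdots\exists q_{n-1}\forall q_n\;F(\sigma,q),$$
where $n$ is even, $F$ is in conjunctive normal form, and $\sigma\in\{0,1\}^k$ is free. For every language in PSPACE, a formula that defines its words of length $k$ can be constructed in time $\mathrm{poly}(k)$ [19].

**Theorem 2 (Constant-Gap Hardness of Nesterov's Method).** *There is $\gamma_0>0$, depending only on $a$, with the following property. Given $\Phi$ and $\nu=2^{-j}$, one can compute in time $\mathrm{poly}(|\Phi|,j)$ a rational matrix $A$ with $5n+3$ columns and $\|A\|_2\le1$, a rational affine map $b(\sigma)$, three distinct coordinate vectors $e_0,e_+,e_-$, and an integer $T_0$. For every $\sigma\in\{0,1\}^k$ and $\eta\in(0,1]$, the iteration*
$$z_{t+1}=\bar z_t-\eta\nabla f_\sigma(\bar z_t),\qquad f_\sigma(z)=\tfrac12\|(Az+b(\sigma))_+\|^2,\qquad z_0=z_{-1}=0,\tag{3}$$
*with any schedule (2), satisfies:*

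1. *$f_\sigma$ vanishes at $e_0+se_++s'e_-$ for all $s,s'\ge0$.*
2. *In every $z_t$ and $\bar z_t$, the three distinguished coordinates have absolute value at most $2$, and the others at most $\nu$.*
3. *For some $P\in[\gamma_0,2]$ and all $t\ge T_0/\sqrt\eta$, both $z_t$ and $\bar z_t$ are within $\nu$ of $e_0+Pe_+$ if $\Phi(\sigma)$ is true, and within $\nu$ of $e_0+Pe_-$ if it is false.*

**Remark:** The minimum value and a minimizer at distance one from the start are known in advance. Gradient descent converges to that minimizer, $e_0$, whatever the formula. Adding an idle coordinate with energy $s^2/2$ makes the smoothness constant exactly one, so $\eta=1$ is the standard step size.

**Intuition:** A heavy particle overshoots its resting point. This starts a system of much lighter oscillators and integrators, which evaluates $\Phi$ before friction has time to act. If $\Phi$ is true, the system moves one of two targets by an exponentially small distance. The heavy particle then strikes the nearer target and passes almost all of its momentum to it. The collision turns the small displacement into a constant difference in the limit.

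## 5 Expressive Power of the Accelerated Network

**Theorem 3 (Polynomial Space with Constant Margin).** *Suppose $h$ has slope $1$ on some interval and is not the identity. There is $\gamma>0$, depending only on $h$ and $a$, such that the following hold for the accelerated network.*

1. *From $\Phi$ one can compute in polynomial time a rational $D$ with $DD^\top=I$, an affine encoding $x(\sigma)$, a vector $w$, and an integer $T_1$. For all $\sigma\in\{0,1\}^k$ and $T\ge T_1$, the features $y=y_T(x(\sigma))$ are nonzero and satisfy*
$$\frac{\langle w,y\rangle}{\|w\|\,\|y\|}\ \ \begin{cases}\ge\gamma&\text{if }\Phi(\sigma)\text{ is true},\\ \le-\gamma&\text{otherwise.}\end{cases}$$
*The same holds for every cluster point as $T\to\infty$.*
2. *Approximating $k_T(x,x')$ within $\gamma\|y_T(x)\|\|y_T(x')\|$ is PSPACE-hard. This holds both for $T$ given in binary and for cluster points at infinite depth.*

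**Remark:** The condition on $h$ is exact. If $h$ is the identity, then $y_T=D^\top x$. If all slopes are below $1$, the function $f$ of Proposition 1 is strongly convex on the range of $\Pi$. Both networks then have the same limit, and $O(\log(1/\varepsilon))$ plain layers approximate it.

Call a family of networks *uniform* if $D$, the affine encoding, $w$, and the depth in binary are computable in time polynomial in the word length.

**Corollary 1.** *Let $h$ be as in Theorem 3.*

1. *Every language decided by a uniform plain family with inverse-polynomial normalized margin is in P.*
2. *Every language in PSPACE is decided by a uniform accelerated family with normalized margin $\gamma$.*
3. *Let $\mathcal R(D,x,y)$ be rational-valued and computable in polynomial time. Suppose that all its minimizers, over vectors $y$ of a prescribed polynomial bit length, lie within $\frac\gamma2\|y_\infty\|$ of a cluster point $y_\infty$ of the accelerated features. Then $\mathrm P^{\mathrm{NP}}=\mathrm{PSPACE}$.*

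## 6 Conclusion and Future Work

Two networks can have the same weights, activation and convex objective, and yet differ in power as P differs from PSPACE. The implicit objective therefore does not determine the benefit of depth.

These are worst-case results. The weights have polynomial bit length but span exponentially many orders of size in ratio, and the depth is exponential. The frames are general tight frames, as in the convergence theorems of [2]. We do not know whether the Fourier frames of that paper suffice. We also leave open whether the accelerated limit can be approximated in polynomial space, and whether restarting the momentum restores an approximation scheme.

## A Proof of Proposition 1 and Basic Estimates

The function $\Psi'=\mathrm{id}-h$ is nondecreasing, $1$-Lipschitz, and zero at $0$. This gives the stated properties of $f$. For $z$ in the range of $\Pi$, the identity $\Pi D^\top=0$ gives $z-\nabla f(z)=\Pi h(D^\top x+z)$. Now apply $\Pi$ to (1). ∎

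For any convex $f$ with $1$-Lipschitz gradient, the map $G=I-\nabla f$ is firmly nonexpansive. Convexity and the bound $f(Gz)\le f(z)-\frac12\|\nabla f(z)\|^2$ give
$$f(Gz)+\tfrac12\|Gz-u\|^2\le f(u)+\tfrac12\|z-u\|^2\qquad\text{for all }z,u.\tag{4}$$
Also, (2) implies $\theta_{t+1}\le\theta_t+1$. Hence, for $t\ge1$,
$$\theta_t\le t,\qquad 0\le\beta_t\le1,\qquad 1-\beta_t\le 2a/t.\tag{5}$$

**Lemma 1 (standard; cf. [17, 18]).** *Let $z_{t+1}=G\bar z_t$ with schedule (2), and let $z^*$ minimize $f$. Put $\theta_0=0$ and $\hat z_t=z_t+(\theta_t-1)(z_t-z_{t-1})$. Then both*
$$f(z_t)+\tfrac12\|z_t-z_{t-1}\|^2\qquad\text{and}\qquad 2\theta_t^2\big(f(z_t)-f(z^*)\big)+\|\hat z_t-z^*\|^2$$
*are nonincreasing. For $t\ge t'\ge0$ with $t\ge1$, the points $z_t$ and $\bar z_t$ are convex combinations of $z_{t'},\hat z_{t'},\dots,\hat z_t$, in which $z_{t'}$ has weight at most $t'/t$.*

*Proof.* For the first quantity, use (4) with $z=\bar z_t$ and $u=z_t$. For the second, put $\theta=\theta_{t+1}$, take $u=(1-1/\theta)z_t+z^*/\theta$, and multiply (4) by $2\theta^2$. Then use convexity, (2), and the identities
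$$\bar z_t=(1-1/\theta)z_t+\hat z_t/\theta,\qquad z_{t+1}=(1-1/\theta)z_t+\hat z_{t+1}/\theta.$$
These identities also prove the last claim, since $\prod_{j=t'+1}^t(1-1/\theta_j)\le t'/t$. ∎

## B Proof of Theorem 1

For an integer $m\ge1$, define $J_mz=Gu$, where $u$ minimizes $\frac12\|u-z\|^2+(m-1)f(u)$. Then $z-J_mz=m(u-Gu)$. Thus $J_m$ is a resolvent of the monotone operator $G^{-1}-I$, and it is nonexpansive. Evaluating $J_m$ is a convex quadratic program of polynomial size, which can be solved exactly in polynomial time [20].

**Lemma 2 (after [16]).** *If $z=Gz^-$, then $\|G^{Km}z-J_m^Kz\|\le m\sqrt{2K}\,\|z-z^-\|$.*

*Proof.* Put $\rho=\|z-z^-\|$ and $d_{j,l}=\|G^jz-J_m^lz\|$. Nonexpansiveness gives $d_{j,0}\le j\rho$. It also gives $d_{0,l}\le lm\rho$, because $J_m(z+m(z^--z))=z$.

If $p=Gp'$ and $q=J_mq'$, monotonicity gives $\langle p-q,\,m(p'-p)-(q'-q)\rangle\ge0$. Therefore
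$$(m+1)d_{j,l}\le m\,d_{j-1,l}+d_{j,l-1}.$$
The array $c_{j,l}=(j-lm)^2+j+lm^2$ satisfies this recurrence with equality. Induction and concavity of the square root give $d_{j,l}\le\rho\sqrt{c_{j,l}}$. Take $j=Km$ and $l=K$. ∎

*Proof of Theorem 1.* Here $z_t=G^t0$. If $z_1=0$, then all $z_t$ vanish and $y_T=h(D^\top x)$. Assume $z_1\ne0$.

**Finite depth.** Put $R=\|z_T\|\le\|y_T\|$. The values $f(z_t)$ are nonincreasing. So (4) with $u=z_T$ gives $\|z_1\|\le2R$ and, after summation, $f(z_t)-f(z_T)\le R^2/(2t)$ for $1\le t\le T$. Each step decreases $f$ by at least half its squared length, and the step lengths are nonincreasing. Summing from $t/2$ to $t$ yields
$$\|z_t-z_{t-1}\|\le 2R/t\qquad\text{for even }t\le T.\tag{6}$$

Choose an even $K\ge36(1+\log_2T)^2/\varepsilon^2$. We approximate $z_{T-1}$ as follows.

- Perform the first $K$ steps directly, or all of them if $T-1\le K$.
- At time $t=2^jK$, set $m=\min\{2^j,\lfloor(T-1-t)/K\rfloor\}$ and replace the next $Km$ steps by $J_m^K$.
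- When fewer than $K$ steps remain, perform them directly.

There are at most $1+\log_2T$ replacements. By Lemma 2 and (6), each has error at most $3R/\sqrt K$ when started at the true iterate. Errors add under nonexpansive maps, so their total is at most $\varepsilon R/2$. Round after each operation to polynomially many bits, with total rounding error at most $\varepsilon\|z_1\|/4\le\varepsilon R/2$. Finally apply the nonexpansive map $z\mapsto h(D^\top x+\Pi z)$.

**Infinite depth.** The map $\nabla f$ is affine on each of finitely many polyhedra, each with a description of size $\mathrm{poly}(L)$. Use the size bounds for linear programs and Hoffman's error bound [21]. They give $M=2^{\mathrm{poly}(L)}$ such that each polyhedron has one of two properties:

- $\|\nabla f\|\ge1/M$ throughout it; or
- it contains a minimizer of norm at most $M$, and $\mathrm{dist}(z,\arg\min f)\le M\|\nabla f(z)\|$ throughout it.

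Since $f\ge0$, descent forces $\nabla f(z_t)\to0$, so the second case occurs. Distances to minimizers are nonincreasing, hence $\|z_t\|\le2M$. By (6), $\|\nabla f(z_t)\|\le4M/t$ for even $t$.

For even $t>4M^2$, all iterates from $z_t$ onward therefore lie within $4M^2/t$ of one minimizer. Thus $z_\infty$ exists and $\|z_t-z_\infty\|\le8M^2/t$. Since $\|y_\infty\|\ge\|z_1\|/2\ge2^{-\mathrm{poly}(L)}$, it suffices to run the finite-depth algorithm with $T=2^{\mathrm{poly}(L)}/\varepsilon$ and tolerance $\varepsilon/3$. ∎

## C Proof of Theorem 2

We first evaluate the formula by a frictionless system of differential equations. A **triangular system** has the form
$$\ddot u_i=-\kappa_iu_i+F_i(u),\qquad F_i(u)=\alpha_i+\sum_j\chi_{ij}\,(\ell_{ij}(u))_+,\qquad u(0)=\dot u(0)=0,\tag{7}$$
for $1\le i\le H$. Here $\kappa_i$ is the square of a rational, $\alpha_i\ge0$ is rational, and $\chi_{ij}=\pm1$. Each $\ell_{ij}$ is a rational affine function of $u_1,\dots,u_{i-1}$ with $\ell_{ij}(0)\le0$. We write $u^\circ(s)$ for the solution.

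**Lemma 3 (Evaluation).** *From $\Phi$ one can construct in polynomial time a triangular system with $H=5n+1$ such that:*

- *$\sigma$ enters only the constant terms of the $\ell_{ij}$, and does so affinely;*
- *$\kappa_H=\alpha_H=0$ and all $\chi_{Hj}=1$;*
- *$u_H^\circ\equiv0$ if $\Phi(\sigma)$ is false, and $u^\circ_H(s)\ge3$ for all $s\ge2\pi$ if it is true.*

*Proof.* Put $\Phi_{n+1}=F$ and
$$\Phi_i(q_1,\dots,q_{i-1})=\exists q_i\,\neg\Phi_{i+1}(q_1,\dots,q_i).$$
Since $n$ is even, $\Phi_1=\Phi$.

**Oscillators.** Let $\psi_i=8^{i-1}s$. For $i\le n$ and $j\in\{1,2,6\}$, introduce a variable with $\ddot u=(j8^{i-1})^2(1-u)$. It equals $1-\cos j\psi_i$. Hence $\cos\psi_i$, $\cos^2\psi_i$, $\cos2\psi_i$ and $\cos^32\psi_i$ are affine functions of these variables.

An *$i$-block*, for $i\le n+1$, is an interval on which $\psi_i$ runs between consecutive multiples of $2\pi$. Its *core* is its middle quarter. For $i\le n$, an $i$-block consists of eight $(i+1)$-blocks. On each of them set $q_i=1$ if $\cos2\psi_i$ is negative in the interior, and $q_i=0$ otherwise. The eight values are $0,1,1,0,0,1,1,0$.

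**Literals.** Introduce $d_i$ by
$$\ddot d_i=4\cdot64^{i-1}\big(6(-\cos2\psi_i)_+-9d_i\big).$$
Differentiation shows that $d_i=(-\cos2\psi_i)_+^3$. Represent $q_i$ by $d_i$, and $\neg q_i$ by $d_i+\cos^32\psi_i=(\cos2\psi_i)_+^3$. Represent free literals by $\sigma_j$ and $1-\sigma_j$. For a clause $C$, let $Y_C\ge0$ be the sum of its literals.

On the core of an $(n+1)$-block we have $|\cos2\psi_i|\ge8^{-n}$ for all $i\le n$. So there $Y_C=0$ if $C$ is violated, and $Y_C\ge8^{-3n}$ otherwise.

**Pulses.** For $\omega\in\{\pm0.38,\pm0.92\}$ put
$$r_\omega(\psi)=10^{-4}-(\cos\psi-\omega)^2.$$
In $[0,2\pi]$, each $r_\omega$ is positive on two intervals, and its integral over each is at least $10^{-6}$. The eight intervals lie within $\pi/32$ of the eight odd multiples of $\pi/8$. Thus one lies in the core of each sub-block. The sub-block has $q_i=0$ when $|\omega|=0.92$, and $q_i=1$ when $|\omega|=0.38$.

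**Integrators.** Let $K=10^78^{3n}$. Introduce $X_n,\dots,X_1$, in this order, by
$$\ddot X_n=\sum_\omega\sum_C\operatorname{sgn}(\omega)\,\big(r_\omega(\psi_n)-KY_C\big)_+,\qquad \ddot X_i=\sum_\omega\operatorname{sgn}(\omega)\,\big(r_\omega(\psi_i)-KX_{i+1}\big)_+ .$$
We claim the following on each $i$-block, with its values of $q_1,\dots,q_{i-1}$:

- $X_i\ge0$, and $X_i=\dot X_i=0$ at both ends;
- $X_i\equiv0$ if $\Phi_i$ is false;
- $KX_i\ge1$ on the core if $\Phi_i$ is true.

Use downward induction on $i$, and treat the $i$-blocks in order of time. By the induction hypothesis, or by the properties of $Y_C$ when $i=n$, the force on the block is
$$\mathcal F(\psi_i)=\sum_\omega\operatorname{sgn}(\omega)\,N_{|\omega|}\,(r_\omega(\psi_i))_+ .$$
Here $N_{|\omega|}$ is a nonnegative integer. It is positive exactly when $\Phi_{i+1}$ is false at the corresponding value of $q_i$.

We have $\mathcal F\ge0$ on $[0,\pi/2]$, $\mathcal F(\pi-\psi)=-\mathcal F(\psi)$, and $\mathcal F(2\pi-\psi)=\mathcal F(\psi)$. Therefore $\dot X_i\ge0$ on the first half of the block, $\dot X_i=0$ at the midpoint, and $X_i$ is symmetric about the midpoint. This proves the first assertion.

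If $\Phi_i$ is false, then $\mathcal F=0$. If it is true, then $\dot X_i\ge10^{-6}8^{1-i}$ while $\psi_i\in[7\pi/16,9\pi/16]$ modulo $2\pi$. Hence $X_i\ge10^{-6}(\pi/8)64^{1-i}\ge1/K$ on the core. The claim follows.

**Output.** Let $\ddot u_H=(KX_1)_+$. If $\Phi$ is false, then $u_H\equiv0$. Otherwise $\ddot u_H\ge1$ on $[3\pi/4,5\pi/4]$, so $u_H(s)\ge3\pi^2/8>3$ for $s\ge2\pi$. Finally, every argument of a positive part above is nonpositive at $s=0$, as (7) requires. ∎

**Lemma 4 (Stability).** *Let $M\ge1$ bound the $\kappa_i$ and the Lipschitz constants of the $F_i$ in the maximum norm. Let $u,p$ be Lipschitz on $[0,S']$ and zero at $0$, and let $S\ge\max(1,S')$. Suppose that, for every $i$,*
$$\int_0^{S'}\big(|\dot u_i-p_i|+|\dot p_i+\kappa_iu_i-F_i(u)|\big)\,ds\le\rho .$$
*Then $|u_i-u_i^\circ|+|p_i-\dot u_i^\circ|\le(4M^2S^2)^i\rho$ on $[0,S']$.*

*Proof.* The fundamental matrix of $\ddot u=-\kappa_iu$ has entries at most $MS$ in absolute value on $[0,S]$. By variation of constants, the largest error $\mathcal E_i$ in variable $i$ satisfies $\mathcal E_i\le2MS(\rho+MS\max_{j<i}\mathcal E_j)$. Induct on $i$. ∎

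*Proof of Theorem 2.* Take the system of Lemma 3. Constants in $O(\cdot)$ depend only on $a$. We write $O^*(X)$ for a quantity bounded by $2^{\mathrm{poly}(|\Phi|)}X$, uniformly in $\sigma$, $\eta$ and the parameter $\varepsilon$ below.

Let $\varepsilon$ be a power of $1/4$. We will need finitely many quantities of size $O^*(\sqrt\varepsilon)$ to be smaller than fixed positive multiples of $\nu$. This holds with $\log(1/\varepsilon)=\mathrm{poly}(|\Phi|)+O(\log(1/\nu))$. Put
$$\delta=\varepsilon^4,\qquad \mu=\delta^H,\qquad \Lambda=1/(\varepsilon\mu).$$

**The convex function.** The coordinates of $z$ are $g,\ \xi,\ \delta u_1,\dots,\delta^Hu_H$. Write $\zeta=\mu u_H$ for the last one. Let $e_0,e_+,e_-$ be the unit vectors of $g,\xi,\zeta$.

In each $F_i$, replace the constant $\alpha_i$ by
$$\big(\alpha_i(g-1)/\varepsilon^2\big)_+-\big(\alpha_i(g-1)/\varepsilon^2-\alpha_i\big)_+ ,\tag{8}$$
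and add these two forms, with their signs, to the list $(\ell_{ij},\chi_{ij})$. Expression (8) always lies in $[0,\alpha_i]$, and it equals $\alpha_i$ when $g\ge1+\varepsilon^2$. Define
$$E_i=\frac{\kappa_i}2u_i^2+\frac1{2\varepsilon}\sum_j(\ell_{ij}-\varepsilon\chi_{ij}u_i)_+^2,$$
$$\Gamma_\xi=g-1-8\varepsilon-\mu-\xi,\qquad \Gamma_\zeta=g-1-8\varepsilon-\zeta,$$
$$U=\frac12(g-1)^2+\varepsilon^{-2}\sum_{i=1}^H\delta^{2i}E_i+\frac{\Lambda^2}4\Big((\Gamma_\xi)_+^2+(\Gamma_\zeta)_+^2\Big).$$
We call the last two terms *barriers*. A barrier is *active* where its $\Gamma$ is positive.

Use $s^2=s_+^2+(-s)_+^2$, and split each barrier into two equal terms. Then $U=\frac12\|(A'z+b'(\sigma))_+\|^2$ with rational data of polynomial size. Choose a rational $\tau_0\in(0,\varepsilon^2\mu]$ of polynomial size with $\tau_0\|A'\|_2\le1$. Set $(A,b)=\tau_0(A',b')$.

Assertion 1 follows from $\ell_{ij}(0)\le0$, $\kappa_H=0$ and $\chi_{Hj}=1$.

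Put $\tau=\tau_0\sqrt\eta$ and $v_t=(z_t-z_{t-1})/\tau$. Then (3) becomes
$$v_{t+1}=\beta_tv_t-\tau\nabla U(\bar z_t),\qquad z_{t+1}=z_t+\tau v_{t+1},\qquad \bar z_t=z_t+\tau\beta_tv_t .$$
Apply Lemma 1 to $\tau^2U$, using $U(0)=\frac12$ and the minimizer $e_0$. For all $t$,
$$\|v_t\|\le1,\qquad \|z_t-e_0\|\le1,\qquad\|\bar z_t-e_0\|\le1 .\tag{9}$$

Wherever $|g-1|\le1$ and $u=O^*(1)$, direct differentiation gives
$$\begin{aligned}-\partial_{u_i}E_i&=-\kappa_iu_i+\textstyle\sum_j\chi_{ij}(\ell_{ij})_++O^*(\varepsilon),\\ \partial_{u_i}E_j&=O^*(\varepsilon^{-1})\quad(j>i),\qquad E_j,\ \partial_gE_j=O^*(\varepsilon^{-5}).\end{aligned}\tag{10}$$
At such points, the middle term of $U$ and its gradient in $z$ are $O^*(\varepsilon)$. Together with (5) and (9), this gives the following bound.

$(\ast)$ *If $t\tau\ge\frac12$ and $\bar u_t=O^*(1)$, then apart from barrier forces, each coordinate of $v$ changes by at most $(4a+2)\tau$ in step $t$.*

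**Step 1: the overshoot.** Let $t_1$ be the first $t$ with $\bar g_t>1$. Up to time $t_1$ only $g$ moves, and its velocity $v^g$ is nonnegative. By (9), $t_1\tau\ge1-\tau$.

Put $Z_t=(1-g_t)+\mathrm iv^g_t$. For $1\le t<t_1$ we have $v^g_{t+1}=\beta_tv^g_t+\tau(1-\bar g_t)$. With (5), this gives
$$Z_{t+1}=(1+\mathrm i\tau+\tau\rho_t)Z_t,\qquad|\rho_t|\le\frac{4a}{t\tau}+3\tau .$$
At $t=\lceil1/(2\tau)\rceil$ we have $|Z_t|\ge\frac12-\tau$. From then on, $|Z_{t+1}|\ge(1-(8a+1)\tau)|Z_t|>0$.

Once $t\tau\ge20a$, we have $|\rho_t|\le\frac14$, so each step increases the argument of $Z_t$ by between $\tau/2$ and $2\tau$. But $Z_t$ stays in the closed upper half-plane. Hence $t_1\tau\le20a+7$. It follows that $|Z_{t_1}|\ge2c_0$ for a constant $c_0=c_0(a)>0$.

Since $\bar g_{t_1-1}\le1<\bar g_{t_1}$, we conclude that
$$1-\tau\le g_{t_1}\le1,\qquad V:=v^g_{t_1}\in[c_0,1].$$

**Step 2: the computation.** Put $\Delta=\tau/\varepsilon\le\varepsilon$, $s_t=(t-t_1)\Delta$, $p_t=(u_t-u_{t-1})/\Delta$, and $S=20/c_0$. Lemma 4, applied to the zero function, gives a bound $M_0=O^*(1)$ for $u^\circ$ and $\dot u^\circ$ on $[0,S+1]$.

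Let $t_2$ be the first $t\ge t_1$ at which one of the following occurs:

- (a) a barrier is active at $\bar z_t$;
- (b) $s_t\ge S$;
- (c) a coordinate of $u_t$ or $p_t$ exceeds $M_0+1$ in absolute value.

By $(\ast)$, $v_t^g=V+O(\varepsilon)\ge c_0/2$ for $t_1\le t\le t_2$. Hence
$$1-\tau+\tfrac12c_0\varepsilon s_t\le\bar g_t\le1+\tau+\varepsilon s_t .\tag{11}$$
In particular, (8) equals $\alpha_i$ at $\bar z_t$ once $s_t\ge4\varepsilon/c_0$.

For $t_1\le t<t_2$, the iteration in the variables $u$ is
$$\frac{u_{i,t+1}-u_{i,t}}\Delta=p_{i,t+1},\qquad \frac{p_{i,t+1}-p_{i,t}}\Delta=-\frac{1-\beta_t}\Delta p_{i,t}-\sum_{j\ge i}\delta^{2(j-i)}\partial_{u_i}E_j(\bar z_t).$$
Here $(1-\beta_t)/\Delta\le4a\varepsilon$. By (10), both right-hand sides are $O^*(1)$.

Interpolate $u$ and $p$ linearly in $s$. On $[s_t,s_{t+1}]$, the interpolants differ from $\bar u_t$ and $p_{t+1}$ by $O^*(\Delta)$. By (10), the integrand in Lemma 4 is then $O^*(\varepsilon)$, except on an initial interval of length $O(\varepsilon)$, where it is $O^*(1)$. Lemma 4 gives
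$$\|u_t-u^\circ(s_t)\|_\infty+\|p_t-\dot u^\circ(s_t)\|_\infty=O^*(\varepsilon)\le\tfrac14\qquad(t_1\le t\le t_2).\tag{12}$$

This excludes (c). We have $\xi=0$ up to time $t_2$. So if (b) held, (11) would give $\Gamma_\xi(\bar z_{t_2-1})\ge2\varepsilon-2\tau-\mu>0$, contradicting the choice of $t_2$. Hence (a) holds.

Since $\bar\zeta_{t_2}=O^*(\mu)$, event (a) and (11) force $s_{t_2}\ge7>2\pi$. At $z_{t_2}$, Lemma 3 and (12) now give
$$\Gamma_\zeta-\Gamma_\xi=\mu(1-u_H)\ \ \begin{cases}\ge\frac34\mu&\text{if $\Phi(\sigma)$ is false},\\ \le-\mu&\text{if it is true.}\end{cases}$$
Both functions are nonpositive at $\bar z_{t_2-1}$, and one is positive at $\bar z_{t_2}$. By (9), these two points are within $2\tau$ of $z_{t_2}$. So at $z_{t_2}$ the larger function lies in $[-3\tau,3\tau]$, and the smaller is at most $-\mu/2$.

Call the larger function $\Gamma$, and let $e$ be the unit vector of its target. Thus $e=e_+$ if $\Phi(\sigma)$ is true, and $e=e_-$ otherwise. By (12) and $(\ast)$, we also have $v_{t_2}=Ve_0+O^*(\varepsilon)$.

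**Step 3: the collision.** Note that $\Lambda\tau\le\varepsilon$, and let $t_3=t_2+\lceil4/(\Lambda\tau)\rceil$. By (9), for $t_2\le t\le t_3$ the points $z_t$ and $\bar z_t$ stay within $6\varepsilon\mu$ of $z_{t_2}$. So the other barrier stays inactive, each $u_i$ changes by at most $6\varepsilon$, and $(\ast)$ applies.

Put $Y_t=\Lambda\Gamma(z_t)$ and $r_t=\langle v_t,e_0-e\rangle$. Both are $O(1)$ on this interval, and
$$Y_{t+1}=Y_t+\Lambda\tau\big(r_t+O(\varepsilon)\big),\qquad r_{t+1}=r_t+\Lambda\tau\big(-(Y_t)_++O(\varepsilon)\big).$$
The initial values are $Y_{t_2}=O(\varepsilon)$ and $r_{t_2}=V+O^*(\varepsilon)$.

This is a perturbed Euler scheme for $\ddot Y=-Y_+$, run for a time between $4$ and $5$. The exact solution from $(0,V)$ is $V\sin s$ for $s\le\pi$, and $-V(s-\pi)$ afterwards. The vector field is $1$-Lipschitz, so the discrete Gronwall inequality gives
$$Y_{t_3}<0,\qquad r_{t_3}=-V+O^*(\varepsilon).$$
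The barrier force is parallel to $e_0-e$. By $(\ast)$, the component of $v$ orthogonal to $e_0-e$ changes by $O^*(\varepsilon)$. Both barriers are inactive at $z_{t_3}$. Therefore
$$v_{t_3}=Ve+O^*(\varepsilon),\qquad z_{t_3}=e_0+O^*(\varepsilon),\qquad U(z_{t_3})=O^*(\varepsilon).$$

**Step 4: all later times.** We have $\frac12\le t_3\tau\le20a+8$. Put $P=\tau\theta_{t_3}V$ and $z^*=e_0+Pe$. By (2), $P\ge\gamma_0:=c_0/(2a)$.

Step 3 gives $\hat z_{t_3}=z^*+O^*(\varepsilon)$. Lemma 1 gives $\|\hat z_{t_3}-e_0\|\le1$, so $P\le2$. By assertion 1, $z^*$ is a minimizer. Applying Lemma 1 with this minimizer gives, for all $t\ge t_3$,
$$\|\hat z_t-z^*\|^2\le2(\tau\theta_{t_3})^2U(z_{t_3})+\|\hat z_{t_3}-z^*\|^2=O^*(\varepsilon)\le\nu^2/4 .$$
By the last part of Lemma 1, $z_t$ and $\bar z_t$ are within $\nu/2+3t_3/t$ of $z^*$. Assertion 3 follows with $T_0=\lceil6(20a+8)/(\nu\tau_0)\rceil$.

For assertion 2, the distinguished coordinates are bounded by (9). The other coordinates are $O^*(\varepsilon)\le\nu$ up to time $t_3$. Afterwards they are convex combinations of their values at $z_{t_3}$ and at the points $\hat z_t$ with $t\ge t_3$. All of these values are at most $\nu$ in absolute value. ∎

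## D Proof of Theorem 3

Some maximal interval on which $h$ has slope $1$ has a finite endpoint $p$. Replacing $h(s)$ by $-h(-s)$ and $x$ by $-x$ negates all features. So we may assume that, for rational $r>0$ and $\kappa\in(0,1]$,
$$h(p+s)=h(p)+s+\kappa(-s)_+\qquad(|s|\le r).\tag{13}$$

Apply Theorem 2 with $\nu\le1/(5n)$, and with $\nu$ below a small constant depending on $h$ and $a$. Let $\mathcal B=\{z:|z_i|\le R_i\}$ be the box in its assertion 2. Then $R_i\in\{2,\nu\}$ and $\sum_iR_i^2\le13$.

Multiply $(A,b)$ by a small positive rational $s_0\le1$. Denote the rows and offsets of the result by $a_j$ and $b_j$, and put $K_j=2\|a_j\|_1+\max_\sigma|b_j(\sigma)|$. We choose $s_0$ of polynomial size so that $\sum_jK_j^2\le1$ and $I-4\sum_ja_ja_j^\top$ is diagonally dominant with positive diagonal.

This matrix is a nonnegative rational combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_{i'})(e_i\pm e_{i'})^\top$. Each coefficient $m/m'=mm'/m'^2$ is a sum of polynomially many rational squares, by the binary expansion of $mm'$. So in polynomial time we obtain rational vectors $m_l$, each with at most two nonzero entries, such that
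$$4\sum_ja_ja_j^\top+2\sum_lm_lm_l^\top=I.$$
Put $K'_l=\sum_i|m_{l,i}|R_i$. Then $\sum_lK_l'^2\le2\sum_iR_i^2\sum_lm_{l,i}^2\le13$.

**Neurons.** A neuron is a pair (row, offset), which we regard as an affine function of $z$. For each $j$ and each $l$, form the groups
$$\{(-a_j,-b_j),\ (a_j,K_j-b_j),\ (a_j,K_j),\ (-a_j,2K_j)\},\qquad\{(m_l,K'_l),\ (-m_l,K'_l)\}.$$
In each group the rows sum to zero, and so do the rows weighted by their offsets. On $\mathcal B$, every neuron other than the $(-a_j,-b_j)$ is nonnegative. Also, every neuron is at most $3K$ in absolute value on $\mathcal B$, where $K$ is the constant of its group.

Let $J$ be the square root of the number of groups, rounded up. Replace each group by $m^2$ copies scaled by $1/m$, where $m=\max(1,\lceil JK\rceil)$. This leaves
$$d\le4\sum(JK+1)^2\le120J^2$$
neurons, each bounded by $3/J$ on $\mathcal B$. Collect their rows in a matrix $B$ and their offsets in a vector $c(\sigma)$. Then
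$$B^\top B=I,\qquad B^\top\mathbf 1=0,\qquad B^\top c=0,$$
$$B^\top(-c-Bz)_+=-s_0^2\nabla f_\sigma(z)\qquad(z\in\mathcal B).$$

**The network.** Put $\lambda=rJ/3$ and
$$D=[\,I-BB^\top\ \ B\,],\qquad x(\sigma)=p\mathbf 1+\lambda c(\sigma).$$
Then $DD^\top=I$, $D^\top x=(x,0)$ and $\Pi=\mathrm{diag}(BB^\top,0)$. The last block of features is always zero, and we drop it from the notation.

With $z_t=B^\top y_t/\lambda$, the layers (1) read
$$y_{t+1}=h\big(p\mathbf 1+\lambda(c+B\bar z_t)\big).$$
If $\bar z_t\in\mathcal B$, then (13) applies to every neuron and gives $z_{t+1}=\bar z_t-\kappa s_0^2\nabla f_\sigma(\bar z_t)$. By induction and assertion 2 of Theorem 2, $z_t$ is exactly the sequence (3) with $\eta=\kappa s_0^2$. Moreover,
$$\|y_t\|\le(|h(p)|+r)\sqrt d\le C\lambda,$$
where $C$ depends only on $h$.

**Margin.** Let $w=B(e_+-e_-)$ and $T_1=1+\lceil T_0/\eta\rceil$. Then $\|w\|=\sqrt2$ and $\langle w,y_T\rangle=\lambda\langle z_T,e_+-e_-\rangle$. For $T\ge T_1$, this number has the correct sign, and its absolute value is at least $\lambda(\gamma_0-2\nu)\ge\lambda\gamma_0/2$. Part 1 follows for any $\gamma\le\gamma_0/(3C)$. These bounds pass to cluster points.

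**Kernel.** Given a formula without free variables, add one free variable $\sigma$ as a literal to every clause. Then $\Phi(0)$ is the given formula and $\Phi(1)$ is true.

Let $z^*_\sigma$ be the point in assertion 3 of Theorem 2. It lies in $\mathcal B$ and $f_\sigma(z^*_\sigma)=0$, so $c+Bz^*_\sigma\ge0$. Since $h$ is nonexpansive, for $T\ge T_1$ the vector $y_T(x(\sigma))$ is within $\lambda\nu$ of
$$o_\sigma+\lambda Bz^*_\sigma,\qquad o_\sigma:=h(p)\mathbf 1+\lambda c(\sigma).$$
This vector also has norm at most $C\lambda$, and $B^\top o_\sigma=0$. Hence
$$\big|k_T(x(0),x(1))-\langle o_0,o_1\rangle-\lambda^2\langle z_0^*,z_1^*\rangle\big|\le2C\lambda^2\nu .$$
The number $\langle o_0,o_1\rangle$ is computable in polynomial time. The product $\langle z_0^*,z_1^*\rangle$ equals $1$ if $\Phi(0)$ is false, and it is at least $1+\gamma_0^2$ if $\Phi(0)$ is true. Choose $\nu$ and $\gamma$ so that $2C\nu$ and $\gamma C^2$ are at most $\gamma_0^2/8$. An approximation as in part 2 then decides the formula. The estimate is uniform in $T\ge T_1$, so it also covers cluster points. ∎

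## E Proof of Corollary 1

For part 1, apply Theorem 1 with $\varepsilon$ equal to half the margin, and read off the sign of the inner product with $w$. Part 2 follows from Theorem 3 and [19].

For part 3, an NP oracle finds a minimizer of $\mathcal R$ by binary search, first on the value and then on the bits of $y$. On the instances of Theorem 3, the inner product of this minimizer with $w$ has the same sign as $\langle w,y_\infty\rangle$. That sign decides $\Phi(\sigma)$. ∎
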